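# The Price of Looking Random: Limits on Personalized Financial Incentives for Weight Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** Financial incentives for weight loss are costly, so interventionists would like to direct them to the participants who respond. Li et al. (2023) propose an adaptive method for this and also require that its payments seem random to participants. In this paper, we determine how far the two goals are compatible when there are two equally likely participant types. We call payments random-looking if they are exchangeable, and we measure detectability $D$ by relative entropy from the exchangeable laws.

If the first payment is made before anything is learned, exchangeable payments in $[0,1]$ with mean $x$ give responders at most $2x-x^2$ on average. This bound is attained when the type is revealed immediately afterwards. When instead each week brings a Gaussian signal of strength $\Delta$, the largest possible difference between the two types' average payments over $T$ weeks is
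$$(1+o(1))\,\Delta\big(L+\sqrt{2DL}\big)\qquad\text{as}\quad L=\ln\frac{\min\{T,\lceil\Delta^{-2}\rceil\}}{1+D}\to\infty .$$
A data-driven urn attains this value. Both limits apply to expected weight loss in the model of Li et al., for paired responders and non-responders who lose weight every week. On a budget that buys the whole effect under full information, no random-looking policy buys more than three quarters of it, however long the trial runs.

## 1. Introduction

Behavioral weight loss interventions can improve adherence by paying participants for weekly progress. People differ in how strongly they respond to money, so a common payment schedule spends part of its budget where it has no effect. Connected scales let the interventionist learn who responds and move money toward them during the trial.

Li et al. (2023) develop a behavioral model for this setting and an adaptive method, the Design of Incentives Algorithm (DIA). Their main guarantee states that DIA approaches the full-information optimum as data accumulate. Their problem statement also asks that the incentives "seem random" to the participant. This requirement does not enter their optimization. They argue that payments which are recomputed weekly will change often enough to meet it.

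In this paper, we ask whether their guarantee can be strengthened to include the requirement. If seeming random means exchangeability, it cannot, for DIA or for any other policy. We find the exact ceiling when learning is immediate. When learning is gradual, we find the asymptotic trade-off between personalization and detectability and give an algorithm that attains it.

### 1.1. Clinical setting: incentives that appear random

The model of Li et al. is based on the 24-week Log2Lose trial, in which rewards varied from week to week and were not announced in advance. A modeled participant forecasts the next reward by averaging past rewards. This forecast is natural when the order of the rewards carries no information, that is, when they are exchangeable. A participant who notices a trend has reason to abandon it.

Exchangeability leaves room for personalization. It allows, for example, independent draws from a distribution that differs between participants and is unknown to them. The difficulty is that the interventionist must begin drawing from that distribution before knowing which one it wants.

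### 1.2. Related literature

Our analysis connects to three streams of literature.

#### 1.2.1. Adaptive incentive design

Pulick et al. (2026) prove $\tilde O(\sqrt T)$ regret for digital therapeutics with endogenous adherence. Vasileiou et al. (2026) develop no-regret adaptive incentive design. Agrawal and Tang (2024) obtain $\tilde O(\sqrt T)$ regret when customers compare prices with a running average. These works do not require the actions to look random. We show that this requirement can leave a loss proportional to $T$.

#### 1.2.2. Covert decision making

Relative entropy is a standard measure of detectability (Cachin 2004), and it leads to the square-root law of covert communication (Bash et al. 2013). The closest work is Chang and Bloch (2023), who study covert hypothesis testing and best-arm identification against a fixed innocent behavior. Here any exchangeable law counts as innocent, and the goal is to allocate money rather than to identify a parameter. The freedom to choose the law produces our logarithmic term. Tests of exchangeability are studied by Vovk (2021). The idea that changes preserving a marginal law go unnoticed also underlies credible persuasion (Lin and Liu 2024).

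#### 1.2.3. Couplings and urns

Our problem is a causal transport problem (Backhoff et al. 2017) in which one marginal ranges over a class of laws. The pooling in Theorem 1 resembles that of Rayo and Segal (2010). Our algorithm combines a time-dependent Pólya urn (Pemantle 1990) with the conditional quantile transform used in posterior matching (Shayevitz and Feder 2011). These tools are known. To our knowledge, the limits we derive with them are new.

### 1.3. Contributions

All results concern two equally likely types. We make three contributions:

1. We find the exact cost of making the first payments without information about the type. For a run-in of any length, the best exchangeable targeting is twice a minimax estimation risk (Theorem 1 and Proposition 1).
2. We bound targeting at every horizon and detectability level whenever information grows at most linearly (Theorem 2). For Gaussian signals, an urn algorithm matches the bound, including its constant, as $L\to\infty$ (Theorem 3 and Corollary 1).
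3. We transfer the bounds to the model of Li et al., with its uniform caloric noise and Laplace measurement noise, for paired participants who lose weight every week. In long trials at half the full budget, with constant external motivation, the trade-off is tight up to constants for large $L$ (Theorem 4).

## 2. Participant behavioral model

### 2.1. Dynamics and cohort

We consider weight loss incentives only. Weeks are $t=1,\dots,T+1$ and days are $d=0,\dots,6$. A payment $r_t\in[0,1]$ is made at the end of week $t\le T$. Write $\bar r_t=\frac1t\sum_{i\le t}r_i$ and $\bar r_0=0$.

We take the closed-form response in Proposition 2 of Li et al. as the definition of behavior, as their estimator does. As in their text, reward beliefs update in weeks with weight loss. For a participant who loses weight every week, their model becomes
$$
\begin{aligned}
f_{t,d}&=f_{b,t}-\alpha_d a_{1,t}-\lambda_d a_{2,t}\bar r_{t-1}+\xi_{t,d},\\
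w_{t,d}&=b\,w_{t,d-1}+c f_{t,d}+k, &&w_{t,-1}=w_{t-1,6},\\
f_{b,t+1}&=\gamma_f f_{b,t}+\tfrac{1-\gamma_f}{7}\textstyle\sum_d f_{t,d},\\
a_{2,t+1}&=\gamma_2(a_{2,t}-a_{2,b})+a_{2,b}+k_2r_t, &&a_{2,1}=a_{2,b}.
\end{aligned}\tag{1}
$$
Here $w$ is weight, $f$ is intake, $f_b$ is preferred intake, and $a_2$ is external motivation. Internal motivation $a_{1,t}$ is deterministic in this regime, and the $\alpha_d$ are constants. We have $b,\gamma_f,\gamma_2\in(0,1)$, $c>0$ and $\lambda_d=cb^{6-d}/(4A)$. The disturbances $\xi_{t,d}$ are independent and uniform on $[-A,A]$. Daily weights are observed with independent Laplace errors of scale $\sigma$.

**Assumption 1.** *(i) Under every payment sequence, each participant satisfies $w_{t,6}<w_{t,0}$ in every week almost surely, and the model's bounds on states do not bind. (ii) The $n$ participants form pairs. In each pair, an independent, unobserved fair coin selects a responder, whose parameters are $a_{2,b},k_2\ge0$, not both zero. The other member has $a_{2,b}=k_2=0$. Everything except the coins is known.*

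Part (i) can be arranged at any horizon by taking a large initial weight and wide bounds. The initial weight contributes $b^{7t-6}(1-b^6)w_{0,6}$ to $w_{t,0}-w_{t,6}$, and the other contributions are bounded. None of our constants depends on the initial weight.

Total payments may not exceed $xnT$, where $x\in[0,1]$. The *efficiency* of a policy, $\mathrm{Eff}$, is the expected reduction in total final weight that it causes, divided by the reduction caused by paying every responder in full. With full information, $x=1/2$ suffices for $\mathrm{Eff}=1$. A constant payment has $\mathrm{Eff}=x$ when $k_2=0$.

### 2.2. Targeting and detectability

Sections 3 and 4 concern one participant and do not use (1). The type $s$ is uniform on $\{-1,1\}$, and $s=1$ denotes a responder. Let $\mathcal F_t$ contain all data and randomization available when $r_t$ is chosen, with $\mathcal F_0$ trivial. Define
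$$M_t=\mathbb E[s\mid\mathcal F_t],\qquad \Gamma_t=\mathbb E[\bar r_t\mid s=1]-\mathbb E[\bar r_t\mid s=-1]=2\mathbb E[s\bar r_t].$$
We call $\Gamma_t$ the *targeting* of the policy. Perfect personalization has $\Gamma_t=1$.

**Definition 1.** *Let $P$ be the law of $(r_1,\dots,r_T)$. The detectability of the policy is $\inf_Q\mathrm{KL}(P\|Q)$, where $Q$ ranges over exchangeable laws on $[0,1]^T$.*

If detectability is at most $D$, Pinsker's inequality shows that every level-$\alpha$ test of exchangeability has power at most $\alpha+\sqrt{D/2}$. The definition uses the payments alone and averages over types. Requiring randomness given the type as well would be more restrictive, so our impossibility results also cover that requirement.

## 3. Limits on personalization

### 3.1. The cost of the first payments

**Theorem 1.** *Suppose that $r_1$ is independent of $s$ and that the payments are exchangeable with mean $x$. Then for every $t$,*
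$$\mathbb E[\bar r_t\mid s=1]\le 2x-x^2 .$$
*If the type is revealed after the first payment, then for every $x$ some exchangeable policy with mean $x$ has $\mathbb E[r_t\mid s=1]=2x-x^2$ for all $t\ge2$.*

Complete proofs are in the appendix. The optimal policy treats $r_1\sim\mathrm{Bernoulli}(x)$ as a guess of whether the participant responds. It repeats a correct guess forever. After a wrong guess it cannot switch without creating a trend, so it keeps tossing the same coin.

Longer run-ins cost more. Let $S$ count the ones among $h$ items drawn without replacement from $T$ items, of which $j$ are ones. Define
$$\mathcal R(h,T)=\min_{e:\{0,\dots,h\}\to[0,1]}\ \max_{0\le j\le T}\mathbb E_j\,|j/T-e(S)| .$$

**Proposition 1.** *Let $1\le h<T$. If the payments are exchangeable and $(r_1,\dots,r_h)$ is independent of $s$, then $\Gamma_T\le2\mathcal R(h,T)$. If the type is revealed after payment $h$, a policy with mean $1/2$ attains equality. Moreover, $\mathcal R(2,T)\le1/5$.*

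In other words, the interventionist can personalize only the part of the average payment that the participant cannot yet estimate.

### 3.2. The cost of gradual learning

**Assumption 2.** *There is $\Delta>0$ such that $\mathbb E M_t^2\le\Delta^2t$ for all $t$, under every policy.*

For a detectability level $D\ge0$, put
$$N=\min\{T,\lceil\Delta^{-2}\rceil\},\qquad L=\ln\frac{N}{1+D}.$$
In limits as $L\to\infty$, the quantities $T$, $\Delta$ and $D$ may all vary.

**Theorem 2.** *Suppose that Assumption 2 holds and detectability is at most $D$. For every integer $1\le N_0\le N$, with $\ell=\ln(4N/N_0)$,*
$$\max_{t\le T}\Gamma_t\le\Delta\sqrt{\big(\ell+\sqrt{2D\ell}\big)^2+2N_0\ell}.\tag{2}$$
*In particular, exchangeable payments satisfy $\Gamma_t\le\Delta(1+\ln 4N)$. For general $D$, as $L\to\infty$,*
$$\max_{t\le T}\Gamma_t\le(1+o(1))\,\Delta\big(L+\sqrt{2DL}\big).$$

The proof compares two learning processes. The interventionist is learning the type while the participant is learning the average payment. Between weeks $t$ and $2t$, the first estimate moves by about $\Delta\sqrt t$. For exchangeable payments, the second can move by only about $1/\sqrt t$. Each doubling of time therefore contributes order $\Delta$ until the type is known. A weighted Cauchy–Schwarz inequality makes this precise, even for policies that store information and use it later.

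For small $\Delta$, exchangeable targeting is thus $O(\Delta\ln(1/\Delta))$ at every horizon. More generally, taking $N_0=\min\{N,\lceil1+D\rceil\}$ in (2) shows that targeting vanishes whenever $\Delta^2(1+D)\to0$.

## 4. Financial incentive optimization

### 4.1. An urn algorithm for personalized incentives

To match Theorem 2, we need signals that the interventionist can use.

**Assumption 3.** *Fix an integer $m\ge1$, a constant $C_0$, and a continuous positive density $g$ on $\mathbb R$ with distribution function $G$. At the end of week $jm$, the interventionist can compute $Y_j=s\kappa_j+\zeta_j$. The $\zeta_j$ are i.i.d. with density $g$, independent of $s$ and of the policy's randomization. Each $\kappa_j$ is a known function of earlier payments, and for some $0<\kappa\le C_0\Delta$,*
$$|\kappa_j-\kappa|\le C_0\kappa\big(|\bar r_{jm-1}-\tfrac12|+1/j\big).$$

For $1\le i\le m$, let $u_i=\mathbb P(\mathrm{Bin}(m,\frac12)<i)$, and put $\Psi=\frac2m\sum_{i=1}^m g(G^{-1}(u_i))$.

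**Algorithm 1.** Set $\mu_0=1/2$ and
$$\varepsilon=L^{-1/4},\quad n_0=\lceil L(1+D)\rceil,\quad n_1=m\lfloor N/(mL)\rfloor,\quad\beta=1+(1-\varepsilon)\sqrt{2D/L}.$$

1. For $t\le m$ and for $t>n_1$, draw a fresh uniform variable $U_t$ on $(0,1)$.
2. After week $jm$, for $1\le j<n_1/m$, let $F_j$ be the conditional distribution function of $Y_j$ given $\mathcal H_j=\sigma(U_1,\dots,U_{jm},Y_1,\dots,Y_{j-1})$. Set $B_j=\#\{i:F_j(Y_j)>u_i\}$.
3. Select $B_j$ of the next $m$ weeks uniformly at random. Draw $U_t$ independently and uniformly from $(0,\frac12)$ in those weeks, and from $(\frac12,1)$ in the other weeks of the block.
4. In every week, pay $r_t=\mathbf 1\{U_t\le\mu_{t-1}\}$ and update
$$\mu_t=\mu_{t-1}+\frac{\beta_t}{n_0+t}(r_t-\mu_{t-1}).$$
Here $\beta_t=\beta$ for $t\le\tau$ and $\beta_t=1$ afterwards, where $\tau=\min\{t:t=n_1\text{ or }|\mu_t-\frac12|>\varepsilon\}$.

The $U_t$ are exactly independent and uniform, yet they are correlated with the type. When $D=0$ the payments are draws from a Pólya urn, so they are exchangeable. The urn's reinforcement turns each small correlation into a lasting change in the payment rate.

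### 4.2. Asymptotic optimality

**Theorem 3.** *Suppose that Assumptions 2 and 3 hold with $m,g,C_0$ fixed. For all sufficiently large $L$, Algorithm 1 has detectability at most $D$ and $\mathbb Er_t=1/2$. As $L\to\infty$,*
$$\Gamma_t=(1+o(1))\,\Psi\kappa\big(L+\sqrt{2DL}\big)$$
*uniformly over $T/\sqrt L\le t\le T$. Also, $|\Gamma_t|=O(\kappa(L+\sqrt{DL}))$ for every $t$.*

Multiplying the reinforcement by $\beta$ multiplies targeting by $\beta$, at a cost of about $(\beta-1)^2L/2$ in relative entropy. For Gaussian signals this trade is optimal.

**Corollary 1.** *Suppose that the data consist of one signal $s\Delta+Z_t$ per week, with the $Z_t$ independent standard normal variables. As $L\to\infty$, the supremum of $\Gamma_T$ over policies with detectability at most $D$ is*
$$(1+o(1))\,\Delta\big(L+\sqrt{2DL}\big).$$

For comparison, the unconstrained policy $r_t=\mathbf 1\{M_t>0\}$ has $\Gamma_T=\frac1T\sum_t(2\Phi(\Delta\sqrt t)-1)$, where $\Phi$ is the normal distribution function. For $\Delta\le1$ this is of order $\Delta\sqrt N$. Looking random replaces $\sqrt N$ by $\ln N$.

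## 5. Consequences for weight loss interventions

### 5.1. Efficiency of random-looking incentives

We now return to (1). Define
$$\delta=\Big(a_{2,b}+\frac{k_2}{1-\gamma_2}\Big)\sum_d\lambda_d,\qquad \Delta^2=\delta^2\Big(\frac{7}{12A^2}+\frac{14c^2}{\sigma^2}\Big).\tag{3}$$
The quantity $\delta$ bounds the direct effect of incentives on one week's intake.

**Proposition 2.** *Under Assumption 1, every participant satisfies Assumption 2 with $\Delta$ as in (3). If $k_2=0$, Assumption 3 also holds with $m=3$. The quantities $g$, $C_0$ and $\kappa/\Delta$ depend only on $b,c,A,\sigma,\gamma_f$.*

The first claim needs care. Incentives shift preferred intake permanently, so measurement noise alone cannot hide their effect. We couple the caloric disturbances so that both types eat the same weekly totals, which keeps their weights close.

**Theorem 4.** *Suppose that Assumption 1 holds, and let $\Delta$ be given by (3).*

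*(a) If each participant's payments are exchangeable, then at every horizon*
$$\mathrm{Eff}\le\min\Big\{2x-x^2,\ \ x+\frac\Delta2(1+\ln4N)\Big\}.$$
*If, in addition, the first two payments do not use the data, then $\mathrm{Eff}\le x+1/5$.*

*(b) Let $x=1/2$, $k_2=0$ and $T\ge\Delta^{-2}$, and fix $b,c,A,\sigma,\gamma_f$. For all sufficiently large $L$, the best efficiency with detectability at most $D$ for each participant is*
$$\tfrac12+\Theta\big(\Delta(L+\sqrt{DL})\big).$$
*Without the detectability constraint, the best efficiency tends to $1$ as $T\to\infty$, for each fixed $\Delta$.*

### 5.2. Managerial insights

For cohorts satisfying Assumption 1, we draw three conclusions.

1. *Random-looking payments save little money when nearly the whole effect is required.* With full information, half of the pay-everyone budget buys the whole effect. Exchangeable payments need at least 90% of that budget to buy 99% of the effect.

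2. *The run-in has a permanent cost.* At $x=1/2$, efficiency is at most $0.75$. With a two-week run-in, the length used in the simulations of Li et al., it is at most $0.70$. In a 24-week trial these are the stronger bounds unless $\Delta$ is below about $0.09$.

3. *A visible trend can be worth more than hidden personalization.* Let $k_2=0$ and pay everyone in full for the first half of the trial. By (8) below, efficiency tends to $(1+\ln2)/2\approx0.85$ as $T\to\infty$. This schedule uses no data, yet it beats every exchangeable policy on the same budget, provided participants keep forecasting by the running average.

## 6. Conclusion

We have shown that the two goals set by Li et al., near-optimal personalization and payments that seem random, conflict when randomness means exchangeability. The loss is exact for immediate learning and asymptotically exact for Gaussian learning.

The weight loss conclusions concern expected loss, rather than the number of participants who reach a 5% target. They assume success in every week, and in that model we determine the trade-off only up to constants. Our constructions conceal personalization from someone who sees the payments alone. How much evidence real participants need before they notice a trend is an empirical question, which the parameter $D$ leaves open.

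## Appendix. Proofs of results in the text

We write $\|\cdot\|$ for the $L^2$ norm. Besides textbook inequalities, we use three published results.

- **Hoeffding (1963, Theorem 4).** The expectation of a continuous convex function of a sample sum is no larger without replacement than with replacement.
- **Efron (1965).** For independent variables with log-concave densities, their joint law given that their sum is $y$ is stochastically increasing in $y$, in the coordinatewise order.
- **Kamae and Krengel (1978).** A stochastically increasing one-parameter family of laws on $\mathbb R^d$ is the family of marginals of a process with nondecreasing paths.

The *affinity* of two laws is $\int\sqrt{dP\,dP'}$. If $\rho_t$ is the affinity of the two types' data through week $t$, Bayes' rule gives $\rho_t=\mathbb E\sqrt{1-M_t^2}$. By Jensen's inequality,
$$\mathbb EM_t^2\le1-\rho_t^2\le2(1-\rho_t).\tag{4}$$

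### A.1. Proof of Theorem 1

Put $z=\mathbf 1\{s=1\}$ and $p=\bar r_t$. Exchangeability gives $\mathbb E[r_1\mid p]=p$. Let $u=\mathbb E[z(1-r_1)\mid p]$ and $v=\mathbb E[(1-z)r_1\mid p]$, so that $u+v\le1$. With the convention $0/0=0$,
$$
\begin{aligned}
\mathbb E[z(p-r_1)\mid p]&=uv-\mathbb E[zr_1\mid p]\;\mathbb E[(1-z)(1-r_1)\mid p]\\
&\le\frac{uv}{u+v}\le x^2u+(1-x)^2v .
\end{aligned}
$$
The last step is Cauchy–Schwarz. Independence gives $\mathbb Eu=(1-x)/2$ and $\mathbb Ev=\mathbb E[zr_1]=x/2$. Hence $2\mathbb E[zp]\le x+x(1-x)$.

For attainment, draw $r_1\sim\mathrm{Bernoulli}(x)$. If $r_1=z$, repeat it. Otherwise, use independent $\mathrm{Bernoulli}(x)$ payments. The event $\{r_1=z\}$ is independent of $r_1$. The sequence is constant given this event and i.i.d. given its complement, so it is exchangeable. For $t\ge2$, a responder's expected payment is $x+(1-x)x$. ∎

### A.2. Proof of Proposition 1

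Replace the payments by conditionally independent $\mathrm{Bernoulli}(r_t)$ variables. This preserves the hypotheses and $\Gamma_T$. Let $J$ be their total and $S$ the total of the first $h$. Given $J$, the variable $S$ is hypergeometric. Since $S$ is independent of $s$, every $e$ satisfies
$$\mathbb E[sJ/T]=\mathbb E[s(J/T-e(S))]\le\max_j\mathbb E_j|j/T-e(S)| .$$
This proves the upper bound.

The risk is continuous and convex in $e$, so the minimax theorem gives a prior on $J$ with Bayes risk $\mathcal R(h,T)$. The Bayes risk is concave in the prior and invariant under $j\mapsto T-j$, so we may take the prior symmetric. Let $Q$ draw $J$ from this prior and place $J$ ones uniformly at random.

Draw the first $h$ payments from $Q$, and let $q$ be the conditional quantile function of $J$ given them. Draw $V$ uniformly from $(\frac12,1)$ if $s=1$ and from $(0,\frac12)$ otherwise. Set $J=q(V)$ and place the remaining ones uniformly. Since $V$ is uniform and independent of the first $h$ payments, the sequence has law $Q$. The posterior median is a Bayes estimator, so
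$$\mathbb E[sJ]=\mathbb E[s(J-q(\tfrac12))]=\mathbb E|J-q(\tfrac12)|=T\,\mathcal R(h,T).$$

For $h=2$, take $e(S)=\frac15+\frac3{10}S$. By Hoeffding's theorem and symmetry, it suffices to consider $S\sim\mathrm{Bin}(2,p)$ with $p\le1/2$. For $p\le1/5$ the risk is $(1-2p)/5$. For $1/5\le p\le1/2$ it is
$$2p(1-p)^2+\tfrac25p(1-p)-\tfrac15\le\tfrac8{27}+\tfrac1{10}-\tfrac15<\tfrac15.\qquad∎$$

### A.3. Proof of Theorem 2

Fix $t\le T$. Put $p=\bar r_t$, $\mathcal G_i=\sigma(r_1,\dots,r_i)$, $p_i=\mathbb E[p\mid\mathcal G_i]$ and $V_i=\|p-p_i\|^2$. Write $dM_i=M_i-M_{i-1}$ and $dp_i=p_i-p_{i-1}$.

**Step 1: a weighted Cauchy–Schwarz inequality.** For constants $0<\theta_1\le\dots\le\theta_T$, we claim that
$$(\mathbb E[sp])^2\le\Big(\sum_i\frac{\|dM_i\|^2}{\theta_i}\Big)\Big(\sum_j\theta_j\|dp_j\|^2\Big).\tag{5}$$
If $i>j$, then $dp_j$ is $\mathcal F_{i-1}$-measurable, so $\mathbb E[dM_i\,dp_j]=0$. The remaining cross terms need not vanish. We handle them with the classical Schur multiplier argument. Let $W$ be an independent standard Brownian motion. Since $\mathbb E[W(\theta_i)W(\theta_j)]=\theta_i$ for $i\le j$,
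$$\mathbb E[sp]=\sum_{i\le j}\mathbb E[dM_i\,dp_j]=\mathbb E\Big[\Big(\sum_i dM_i\frac{W(\theta_i)}{\theta_i}\Big)\Big(\sum_jdp_j\,W(\theta_j)\Big)\Big].$$
Within each sum the terms are orthogonal, so Cauchy–Schwarz gives (5).

Take $\theta_i=\min\{\max\{i,N_0\},N\}$. We have $\mathbb EM_T^2\le\min\{1,\Delta^2T\}\le\Delta^2N$. Summation by parts therefore gives
$$\sum_i\frac{\|dM_i\|^2}{\theta_i}=\frac{\mathbb EM_T^2}{N}+\sum_{i=N_0}^{N-1}\frac{\mathbb EM_i^2}{i(i+1)}\le\Delta^2\Big(1+\ln\frac N{N_0}\Big)\le\Delta^2\ell .$$
Similarly, since $V_0\le1/4$,
$$\sum_j\theta_j\|dp_j\|^2=N_0V_0+\sum_{i=N_0}^{N-1}V_i\le\frac{N_0}4+\sum_{i=0}^{N-1}V_i.\tag{6}$$

**Step 2: the participant's cumulative uncertainty.** Note that $V_i=0$ for $i\ge t$. The prefix $(r_1,\dots,r_t)$ has detectability at most $D$ by data processing. Let $\mathcal E$ be its multiset of values. For $0\le i<t$, put
$$R_i=\frac{tp-i\bar r_i}{t-i},\qquad \eta_i=\mathbb E[r_{i+1}\mid\mathcal E,\mathcal G_i]-R_i .$$
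Under any exchangeable law, given $\mathcal E$ and $\mathcal G_i$, the next payment is a uniform draw from the remaining values. Its conditional mean is then $R_i$. The chain rule for relative entropy, conditioning first on $\mathcal E$, and Pinsker's inequality give
$$\sum_{i<t}\|\eta_i\|^2\le D/2 .$$

Divide $[0,1]$ into $K=\lceil\sqrt{N/N_0}\rceil$ equal intervals, and let $J$ index the one containing $p$. Then $J$ is a function of $\mathcal E$, and $\ln K\le\ell/2$. The operator $\Pi_i=\mathbb E[\,\cdot\mid\mathcal G_i,J]-\mathbb E[\,\cdot\mid\mathcal G_i]$ is an orthogonal projection, and
$$V_i\le\frac1{4K^2}+\|\Pi_ip\|^2,\qquad \Pi_ip=\frac{t-i}{t}\,\Pi_iR_i=\frac{t-i}t\,(\Pi_ir_{i+1}-\Pi_i\eta_i).$$
Pinsker's inequality and the chain rule for mutual information give
$$\sum_{i<t}\|\Pi_ir_{i+1}\|^2\le\tfrac12I(J;r_1,\dots,r_t)\le\tfrac12\ln K\le\ell/4 .$$
By Minkowski's inequality,
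$$\sum_{i=0}^{N-1}V_i\le\frac{N_0}4+\frac14\big(\sqrt\ell+\sqrt{2D}\big)^2 .$$
Substituting into (5) and (6) proves (2).

**Step 3: the special cases.** For $D=0$, take $N_0=1$ and use $\ell^2+2\ell\le(\ell+1)^2$. For $L\to\infty$, take $N_0=\lceil(1+D)/L\rceil$. Then $\ell\le L+\ln4L$ and $N_0=o(L+D)$, which gives the last claim. ∎

### A.4. Proof of Theorem 3

Take $L$ large. Constants depend only on $m,g,C_0$. As $L\to\infty$, both $\Delta$ and $\kappa$ tend to zero. The parameter choices give
$$\frac{\beta^2}{n_0}\le\frac4L,\qquad\Delta^2n_1\le\frac2L,\qquad L-O(\ln L)\le\sum_{t=1}^{n_1}\frac1{n_0+t}\le L .$$
In particular, every step size $\beta_t/(n_0+t)$ is below $\varepsilon$, and $\mu_t\in(0,1)$.

**Step 1: the law of the payments.** Given $\mathcal H_j$, the variable $F_j(Y_j)$ is uniform, so $B_j\sim\mathrm{Bin}(m,\frac12)$. The variables $U_t$ of that block are therefore i.i.d. uniform and independent of $\mathcal H_j$. By induction, all the $U_t$ are i.i.d. uniform.

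Put $X_t=r_t-\mu_{t-1}$, $S_t=\sum_{i\le t}X_i$ and $\tilde\mu_t=\mu_t-\frac12$. Both $S_t$ and $\tilde\mu_t$ are martingales for the filtration of the $U_t$, and $\mathbb EX_t^2\le1/4$. Thus $\mathbb Er_t=1/2$. Orthogonality of increments and Doob's inequality give
$$\mathbb E\tilde\mu_t^2\le\frac{\beta^2}{4n_0}\le\frac1L,\qquad\mathbb P(\tau<n_1)\le L^{-1/2},\qquad\mathbb E|\bar r_t-\tfrac12|\le L^{-1/2}+t^{-1/2}.\tag{7}$$

**Step 2: detectability.** Let $Q$ be the exchangeable Pólya law with predictive probabilities $q_t=(n_0/2+\sum_{i\le t}r_i)/(n_0+t)$. For $t\le\tau$, summation by parts gives $\beta S_t=(n_0+t)\tilde\mu_t-\sum_{i<t}\tilde\mu_i$. Consequently,
$$\mu_t-q_t=\frac{(\beta-1)S_t}{n_0+t},\qquad q_t-\tfrac12=\frac{\tilde\mu_t}\beta+\Big(1-\frac1\beta\Big)\frac{\sum_{i<t}\tilde\mu_i}{n_0+t}.$$
Hence $\mu_t$ and $q_t$ are within $\varepsilon$ of $1/2$ for $t<\tau$, and within $2\varepsilon$ at $t=\tau$.

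For $t<\tau$, the relative entropy between the two laws of the next payment is at most $2(\mu_t-q_t)^2/(1-4\varepsilon^2)$. Since $\mathbb ES_t^2\le t/4$, these terms contribute at most
$$\frac{(\beta-1)^2L}{2(1-4\varepsilon^2)}$$
to $\mathrm{KL}(P\|Q)$.

After $\tau$, both laws are Pólya urns of mass $\nu=n_0+\tau$. They are mixtures of i.i.d. Bernoulli sequences with mixing laws $\mathrm{Beta}(\nu y,\nu(1-y))$, at $y=\mu_\tau$ and $y=q_\tau$ respectively. These laws form an exponential family in $y$. For $y\in[\frac14,\frac34]$, its log-partition function has second derivative
$$\nu^2\big[\psi'(\nu y)+\psi'(\nu(1-y))\big]\le16\nu,$$
because the trigamma function satisfies $\psi'(v)\le2/v$ for $v\ge1$. By data processing, the remaining contribution to $\mathrm{KL}(P\|Q)$ is at most
$$8\,\mathbb E[\nu(\mu_\tau-q_\tau)^2]=8(\beta-1)^2\,\mathbb E\frac{S_\tau^2}{n_0+\tau}.$$

Burkholder's inequality gives $\mathbb E\max_{t\le v}S_t^4=O(v^2)$. Summing over the $O(L)$ dyadic ranges of $n_0+t$ yields $\mathbb E\max_{t\le n_1}S_t^4/(n_0+t)^2=O(L)$. Thus $\mathbb E[S_\tau^2/(n_0+\tau)]=O(\sqrt L)$. Altogether,
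$$\mathrm{KL}(P\|Q)\le\tfrac12(\beta-1)^2L\,(1+O(\varepsilon^2))=(1-\varepsilon)^2(1+O(\varepsilon^2))\,D\le D .$$

**Step 3: targeting.** Let $\pi_j=\mathbb P(s=1\mid\mathcal H_j)$ and $\Lambda_j=\mathbb E[s\mid\mathcal H_j,B_j]-\mathbb E[s\mid\mathcal H_j]$. We have
$$F_j(y)=\pi_jG(y-\kappa_j)+(1-\pi_j)G(y+\kappa_j).$$
So $y_{ij}=F_j^{-1}(u_i)$ lies within $|\kappa_j|=O(\kappa)$ of $G^{-1}(u_i)$. Bayes' rule gives
$$\mathbb E[\Lambda_j\mathbf 1\{B_j\ge i\}\mid\mathcal H_j]=2\pi_j(1-\pi_j)\big[G(y_{ij}+\kappa_j)-G(y_{ij}-\kappa_j)\big].$$
Every value of $B_j$ has conditional probability at least $2^{-m}$, so $|\Lambda_j|=O(\kappa)$ almost surely.

Assumption 2 gives $\mathbb E(2\pi_j-1)^2\le2/L$. Assumption 3 and (7) give $\mathbb E|\kappa_j-\kappa|=o(\kappa)$ uniformly for $jm\ge n_0$. Summing the last display over $i$ and using the continuity of $g$, we obtain, uniformly for these $j$,
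$$\mathbb E[\Lambda_jB_j]/m=(\Psi/2+o(1))\,\kappa .$$

Let $jm<t\le(j+1)m$. Given $(\mathcal H_j,B_j)$, the uniform variables of this block are independent of $s$. Also, $\mathbb E[\beta_tX_t\mid\mathcal H_j]=0$. Therefore
$$\mathbb E[s\beta_tX_t]=\mathbb E[\Lambda_j\beta_tX_t]=O(\beta\kappa),$$
and likewise $\mathbb E[sX_t]=O(\kappa)$. By (7), $\beta_tX_t/\beta$ differs from $\mathbf 1\{U_t\le\frac12\}-\frac12$ by at most $3L^{-1/2}$ in $L^1$. Since $\mathbb P(U_t\le\frac12\mid\mathcal H_j,B_j)=B_j/m$, it follows that
$$\mathbb E[s\beta_tX_t]=(\Psi/2+o(1))\,\beta\kappa\qquad\text{whenever }jm\ge n_0 .$$

Divide by $n_0+t$ and sum over $t\le n_1$. The weeks $t\le n_0+m$ contribute $O(\beta\kappa)$, so
$$2\mathbb E[s\mu_{n_1}]=(1+o(1))\Psi\kappa\beta L=(1+o(1))\Psi\kappa\big(L+\sqrt{2DL}\big).$$
For $t>n_1$, the uniform variables are fresh, so $\mathbb E[sr_t]=\mathbb E[s\mu_{n_1}]$. For $t\le n_1$, the bounds above give $|\mathbb E[sr_t]|=O(\kappa\beta L)$. Since $n_1\le T/L$, averaging proves both claims about $\Gamma_t$. ∎

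### A.5. Proof of Corollary 1

The affinity after $t$ signals is $e^{-\Delta^2t/2}$. Thus (4) gives Assumption 2, and Theorem 2 gives the upper bound.

For the lower bound, fix $m$ and let $Y_j$ be the sum of the $j$th block of $m$ signals, divided by $\sqrt m$. Assumption 3 holds with $\kappa_j=\kappa=\Delta\sqrt m$ and $g$ standard normal.

Let $Z$ be standard normal and $B=\sum_i\mathbf 1\{\Phi(Z)>u_i\}$. Since $\mathbb E[Z\mathbf 1\{Z>y\}]=g(y)$,
$$\Psi\sqrt m=\mathbb E\Big[Z\,\frac{2B-m}{\sqrt m}\Big].$$
By the central limit theorem and convergence of quantiles, $(2B-m)/\sqrt m\to Z$ almost surely. All second moments equal one, so the convergence also holds in $L^2$. Hence $\Psi\sqrt m\to1$. Apply Theorem 3 with $L\to\infty$, and then let $m\to\infty$. ∎

### A.6. Proof of Proposition 2

**Information growth.** Fix a pair, and let $s$ be the type of one of its members. Revealing extra information can only increase $\mathbb EM_t^2$. We may therefore reveal at the outset all randomness other than this pair's coin, disturbances and measurement errors.

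Let $\Sigma$ be the sum of one member's seven disturbances in a week. By the results of Efron and of Kamae and Krengel, we can generate the disturbance vector as $\Xi(\Sigma)$. Here $\Xi$ is a random function on $(-7A,7A)$, independent of $\Sigma$, with nondecreasing coordinates. It satisfies $\sum_d\Xi_d(y)=y$ almost surely for rational $y$, and hence for all $y$ by monotonicity.

Each week, for each member, reveal $\Xi$ and the total intake $F=\sum_df_{t,d}$, followed by the weigh-ins. Past totals determine $f_{b,t}$. The planned intake vectors $\mathbf c^+$ and $\mathbf c^-$ under $s=\pm1$ are therefore known. Their difference has coordinates of one sign, and its total is at most $\delta$ in absolute value.

We first bound the information in $F$. The sum of three uniform variables on $[0,1]$ has density $v^2/2$ on $[0,1]$ and $\frac34-(v-\frac32)^2$ on $[1,2]$, and it is symmetric about $3/2$. Its Fisher information is at most $2+\frac23+2=\frac{14}3$, which becomes $7/(6A^2)$ after rescaling to $[-A,A]$. Shifting a density with Fisher information $\mathcal I$ by at most $\delta$ leaves affinity at least $1-\mathcal I\delta^2/8$. Adding four more independent uniform variables cannot reduce the affinity. The two laws of $F$ thus have affinity at least $1-7\delta^2/(48A^2)$.

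We next bound the information in the weigh-ins. Only histories possible under both types contribute to the affinity. On such a history, the two candidate intake vectors are
$$\mathbf f^\pm=\mathbf c^\pm+\Xi\Big(F-\sum_d\mathbf c^\pm_d\Big).$$
By monotonicity of $\Xi$, the vector $\mathbf f^+-\mathbf f^-$ is a difference of two nonnegative vectors with the same total, and that total is at most $\delta$. The cumulative intake difference $E_v$ through day $v$ therefore vanishes at each week's end and satisfies $|E_v|\le\delta$. By summation by parts, the candidate weights on day $v$ differ by
$$c\,\Big|E_v-(1-b)\sum_{i<v}b^{v-1-i}E_i\Big|\le2c\delta .$$
Two Laplace laws whose centers are $2\sigma y$ apart have affinity $(1+y)e^{-y}\ge1-y^2/2$. Each weigh-in thus has conditional affinity at least $1-c^2\delta^2/(2\sigma^2)$.

Uniform lower bounds on conditional affinities multiply along a history. There are two totals and fourteen weigh-ins per week, so
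$$1-\rho_t\le t\Big(\frac{7\delta^2}{24A^2}+\frac{7c^2\delta^2}{\sigma^2}\Big)=\frac{\Delta^2t}2 .$$
Now (4) gives Assumption 2.

**Usable signals.** Define the positive constants
$$c_1=c\,\frac{1-b^7}{1-b}\cdot\frac{1-\gamma_f}7\sum_d\lambda_d,\qquad c_2=c\sum_db^{6-d}\lambda_d .$$
Let $k_2=0$, so that external motivation equals $a_{2,b}(1+s)/2$. Write $\tilde w_t$ for the weigh-in on day 6 of week $t$. By (1),
$$(\tilde w_{3j-1}-b^7\tilde w_{3j-2})-(\tilde w_{3j}-b^7\tilde w_{3j-1})=\text{(a known term)}+(1+s)\kappa_j+\zeta_j,$$
where
$$\kappa_j=\frac{a_{2,b}}2\big[c_1\bar r_{3j-2}+c_2(\bar r_{3j-1}-\bar r_{3j-2})\big].$$
The variable $\zeta_j$ is a fixed linear combination of the disturbances and measurement errors of weeks $3j-2$, $3j-1$ and $3j$. The $\zeta_j$ are therefore i.i.d. Their density is continuous and positive because it has a Laplace convolution factor.

Subtract the known term and $\kappa_j$ to obtain $Y_j$. Since $|\bar r_t-\bar r_{t-1}|\le1/t$, Assumption 3 holds with $\kappa=c_1a_{2,b}/4$, which is a fixed multiple of $\Delta$. ∎

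### A.7. Proof of Theorem 4

By linearity of (1), a unit increase in $a_{2,t+1}\bar r_t$ lowers the final weight $w_{T+1,6}$ by
$$\chi_t=b^{7(T-t)}c_2+\big(1-b^{7(T-t)}\big)\frac{c_1}{1-b^7}.$$
The first term is the direct effect, and the second comes from the permanent change in $f_b$.

Let $a_t^*$ be a responder's value of $a_{2,t+1}$ under full payment, so that $a_{2,t+1}\le a_t^*$ under any policy. Define probability weights $\omega_t\propto\chi_ta_t^*$. Both factors are bounded above and away from zero, so $\omega_t=O(1/T)$. Indexing participants by $u$, we obtain
$$\mathrm{Eff}\le\frac1n\sum_u\sum_{t=1}^T\omega_t\,\mathbb E[\bar r_{u,t}\mid s_u=1]=\frac1n\sum_u\sum_{t=1}^T\omega_t\Big(\mathbb E\bar r_{u,t}+\frac{\Gamma_{u,t}}2\Big),\tag{8}$$
with equality when $k_2=0$.

**(a)** Since $\bar r_0=0$, the first week's data are independent of the types. By exchangeability, $\mathbb E\bar r_{u,t}=x_u$ does not depend on $t$. The budget gives $\frac1n\sum_ux_u\le x$.

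Apply Theorem 1 in (8). The function $2x-x^2$ is increasing and concave on $[0,1]$, which gives the first bound. Theorem 2 and Proposition 2 give the second. Proposition 1, applied to each prefix, gives the run-in bound, since $\Gamma_{u,1}=\Gamma_{u,2}=0$ in that case.

**(b)** Under any exchangeable law $Q$, conditioning on the multiset of payments and applying Hoeffding's theorem and lemma gives
$$\mathbb E_Qe^{y(\bar r_t-\bar r_T)}\le e^{y^2/(8t)}\qquad(y>0).$$
The variational formula for relative entropy, optimized over $y$, then yields $\mathbb E\bar r_t\le\mathbb E\bar r_T+\sqrt{D/(2t)}$. Hence the terms $\mathbb E\bar r_{u,t}$ contribute at most
$$\tfrac12+O\big(\sqrt{D/T}\big)=\tfrac12+O\big(\Delta\sqrt D\big)$$
to (8). Theorem 2 bounds the remaining terms, which proves the upper bound.

For the lower bound, run Algorithm 1 on one member of each pair and pay the other $1-r_t$. This meets the budget exactly, and both members have the same detectability and targeting. The weeks $t<T/\sqrt L$ have total weight $O(L^{-1/2})$. Theorem 3, Proposition 2 and equality in (8) therefore give
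$$\mathrm{Eff}=\tfrac12+\big(\tfrac12+o(1)\big)\Psi\kappa\big(L+\sqrt{2DL}\big).$$

Finally, without the detectability constraint, pay everyone $1/2$ for $\lceil\sqrt T\rceil$ weeks. During these weeks $\kappa_j=\kappa$, and the $\zeta_j$ have mean zero. By the law of large numbers, the sign of $\sum_jY_j$ identifies the responder with probability tending to one. Pay the selected member in full thereafter and the other nothing. By (8), $\mathrm{Eff}\to1$. ∎
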